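# Sampling and learning with unknown noise: Reduction to Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ samples of a function from a known linear space carry independent centered errors, bounded by $M$ and with variances at most a known $\sigma^2$. The laws of the errors are otherwise unknown and may change from point to point. We give a randomized algorithm which turns these data into samples of the same function with independent $N(0,(1+\varepsilon)\sigma^2)$ errors. Its error in total variation is at most $Cm^2\exp\{-c\varepsilon^3\sigma^2/(M^2h)\}$, where $h$ is the largest leverage. For fixed $\varepsilon$ and $M/\sigma$ it is thus enough that $h$ be a small multiple of $1/\log m$, and this order cannot be improved. A similar result holds for the mean of bounded random vectors. In learning theory, under the same bounds on the noise, the reduction works for every Mercer kernel and every unknown marginal distribution, provided that the regression function is in the range of $L_K^r$ with $1/2<r\le1$. The error is then $O(m^{1/2-r}\log^r m)$. As a bound uniform over kernels and distributions, this is optimal up to the logarithm.

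*Keywords:* Function reconstruction; Learning theory; Gaussian noise; Le Cam deficiency; Central limit theorem; Frames

## 1. Introduction

Smale and Zhou [19] treated function reconstruction and regression together, under a weak model for the noise: the errors are independent and centered, and each point has its own unknown law. They obtained dimension independent estimates for one algorithm, regularized least squares. Much more is known when the noise is Gaussian, including exact confidence sets and sharp minimax constants. Shannon [18] showed that white Gaussian noise is the worst noise of a given power for the transmission of information. We ask whether it is the worst for every purpose in sampling and learning.

We prove that it is, for bounded noise and up to a factor $1+\varepsilon$ in the variance, when no single sample has large leverage. An algorithm which does not know the laws of the errors replaces the data by data that are close in total variation to samples with Gaussian noise. For a function in a known linear space the distance is exponentially small. Any method designed for Gaussian noise can then be applied with its Gaussian guarantee.

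The basic estimate is Theorem 1. It is applied to means of random vectors in Theorem 2 and to function reconstruction in Theorem 3. Theorem 4 treats learning theory, under the regularity condition which gives rates in the kernel norm in [19]. Section 8 contains lower bounds.

## 2. Samples and noise

Throughout, $C$ and $c$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and symmetric matrices are ordered as quadratic forms. For a random vector $Z$ and a probability measure $\nu$, put
$$d_{TV}(Z,\nu)=\sup_A|\mathrm{Prob}\{Z\in A\}-\nu(A)|.$$

Let $\bar x=(x_1,\dots,x_m)$ be any points, and let $f=(f^*(x_j))_{j=1}^m\in\mathbb R^m$ be the values of an unknown function $f^*$.

**Assumption.** We observe $y_j=f_j+\eta_j$ for $1\le j\le m$. The $\eta_j$ are independent, and for some $0<\sigma\le M$,
$$E\eta_j=0,\qquad E\eta_j^2\le\sigma^2,\qquad|\eta_j|\le M. \tag{2.1}$$

The algorithm will use $\sigma$, but not $M$. Boundedness is relaxed in Corollary 3.

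**Definition 1.** Let $V$ be a subspace of $\mathbb R^m$ with orthogonal projection $P$. Its *leverage* is $h(V)=\max_jP_{jj}$.

We always have $h(V)\ge\dim V/m$. Equality holds, for example, for trigonometric polynomials of a given degree sampled on a regular grid.

Leverage is controlled by the richness of [19]. Let $\mathcal H$ be a Hilbert space of functions whose point evaluations have norm at most $\kappa$, and let $S_{\bar x}g=(g(x_j))_j$ be the sampling operator. The data are called *rich* if $\lambda_{\bar x}=\inf_{g\neq0}|S_{\bar x}g|/\|g\|_{\mathcal H}$ is positive. In that case the projection onto $V=S_{\bar x}\mathcal H$ is $S_{\bar x}(S_{\bar x}^TS_{\bar x})^{-1}S_{\bar x}^T$, so
$$h(V)\le\kappa^2/\lambda_{\bar x}^2. \tag{2.2}$$

For $0<\varepsilon\le1$, Theorem 3 will produce from $y$ a vector $y'$ such that, whenever $f\in V$,
$$d_{TV}\big(y',N(f,(1+\varepsilon)\sigma^2I)\big)\le Cm^2\exp\Big\{-\frac{c\,\varepsilon^3\sigma^2}{M^2h(V)}\Big\}. \tag{2.3}$$

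## 3. Algorithm

Fix $0<\delta\le1/10$ and put
$$a=1+\delta,\qquad b=1-\frac1a=\frac\delta a,\qquad\theta_0=\frac{\delta^2}8\le\frac{b^2}2.$$
The algorithm uses a pair of random weights $(T,w)$. Here $w=a-bT$, and $T$ has the generalized inverse Gaussian density
$$q(s)=\frac{a^2}{\sqrt{2\pi s^5}}\exp\Big\{-\frac{(a-bs)^2}{2s}\Big\},\qquad s>0. \tag{3.1}$$

This density comes from Brownian motion. Let $W_s$ start at $x<a$, and let $\tau$ be its first hitting time of the line $a-bs$. We use three classical formulas (see [10, Sections 3.5.C and 4.3.C]). The density of $\tau$ is
$$p_x(s)=\frac{a-x}{\sqrt{2\pi s^3}}\exp\Big\{-\frac{(a-x-bs)^2}{2s}\Big\}.$$
For $\theta\le b^2/2$,
$$\int_0^\infty e^{\theta s}p_x(s)\,ds=e^{(a-x)\psi},\qquad\psi=b-\sqrt{b^2-2\theta}. \tag{3.2}$$
Finally, let $\varphi_t$ be the $N(0,t)$ density. On the event $\tau>t$, the position $W_t$ has the subprobability density
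$$k_x(z)=\varphi_t(z-x)\big(1-e^{-2(a-x)(a-bt-z)/t}\big),\qquad z<a-bt. \tag{3.3}$$

The slope $b$ was chosen so that
$$(1+\partial_x)p_x(s)\big|_{x=0}=\Big(1-\frac1a+\frac as-b\Big)p_0(s)=\frac as\,p_0(s)=q(s). \tag{3.4}$$
All differentiations in $x$ under integral signs below are justified by the explicit formulas and dominated convergence.

**Lemma 1.** *The function $q$ is a probability density, $ET=1+\delta$, and*
$$Ee^{\theta_0T}\le1+(1+3\delta)\theta_0.$$

**Proof.** Applying $1+\partial_x$ to (3.2) at $x=0$ gives
$$\int_0^\infty e^{\theta s}q(s)\,ds=(1-\psi)e^{a\psi}. \tag{3.5}$$
For $\theta=0$ this says that $\int q=1$. By (3.4), $\int sq(s)\,ds=a$.

Take $\theta=\theta_0$. Since $\theta_0=b\psi-\psi^2/2$ and $0\le\psi\le b$, we have $\psi\le2\theta_0/b\le4\theta_0/\delta$. The logarithm of (3.5) is therefore at most
$$\delta\psi-\psi^2/2=a\theta_0+\delta\psi^2/2\le(1+2\delta)\theta_0.$$
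The claim follows from $e^u\le1+u+u^2$ for $0\le u\le1$. $\square$

The next lemma is the essential property of the weights. Averaging a solution of the backward heat equation against them gives its *first order* Taylor polynomial, with an exponentially small remainder.

**Lemma 2.** *Let $t\ge1$. Let $\Phi:\mathbb R\times[0,t]\to[0,1]$ be smooth and satisfy $\partial_s\Phi+\frac12\partial_z^2\Phi=0$. Then*
$$\big|E[\Phi(w,T);\,T\le t]-\Phi(0,0)-\partial_z\Phi(0,0)\big|\le3e^{-\theta_0t}.$$

**Proof.** The process $\Phi(W_s,s)$ is a bounded martingale. Stopping it at $\min(\tau,t)$ gives
$$\Phi(x,0)=\int_0^t\Phi(a-bs,s)p_x(s)\,ds+\int_{-\infty}^{a-bt}\Phi(z,t)k_x(z)\,dz.$$
Apply $1+\partial_x$ at $x=0$. By (3.4), the first integral becomes $E[\Phi(w,T);\,T\le t]$.

For the second, put $u=2(a-bt-z)/t>0$. By (3.3),
$$(1+\partial_x)k_x(z)\big|_{x=0}=k_0(z)\Big(1+\frac zt-\frac u{e^{au}-1}\Big).$$
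The last fraction lies in $[0,1]$, so this expression is at most $(1+|z|/t)\varphi_t(z)$ in absolute value. Now use $\mathbf 1_{\{z<a-bt\}}\le e^{b(a-bt-z)}$ and $\varphi_t(z)e^{-bz}=e^{b^2t/2}\varphi_t(z+bt)$. The second integral contributes at most
$$e^{\delta-b^2t/2}\int\Big(1+\frac{|z|}t\Big)\varphi_t(z+bt)\,dz\le e^\delta(1+b+t^{-1/2})e^{-b^2t/2}\le3e^{-\theta_0t}.\qquad\square$$

We can now describe the algorithm. Its inputs are $\delta$, a real number $n\ge1$, and vectors $\xi_1,\xi_2,\dots$ in $\mathbb R^d$. Independently of each other and of the vectors, draw a Poisson variable $N$ with mean $n$, copies $(T_k,w_k)$ of $(T,w)$, and $G\sim N(0,I)$. Put
$$Z_k=\sum_{j\le k}w_j\xi_j,\qquad D_k=\sum_{j\le k}T_j\xi_j\xi_j^T.$$
If $D_N\le I$, the output is
$$\textbf{Gaussian scheme}\qquad Z:=Z_N+(I-D_N)^{1/2}G. \tag{3.6}$$
Otherwise put $Z=0$.

**Remark.** The following formal calculation explains the scheme. Analytic continuation of (3.5) gives
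$$E\exp\{iuw+u^2T/2\}=1+iu,\qquad|u|<b.$$
The right side is affine in $u$. If the $\xi_k$ are independent with mean $\mu$, and we ignore the restrictions on $u$ and $D_N$, then
$$Ee^{i\langle v,Z\rangle}=e^{-|v|^2/2}\,E\prod_{k\le N}(1+i\langle v,\xi_k\rangle)=e^{in\langle v,\mu\rangle-|v|^2/2}.$$
All moments of the $\xi_k$ except the first have disappeared. The next section bounds the error caused by the restrictions.

## 4. Error in total variation

**Theorem 1.** *Let $(\xi_k)_{k\ge1}$ be random vectors in $\mathbb R^d$, adapted to a filtration $(\mathcal F_k)$. Let $\mu\in\mathbb R^d$ be fixed, and put $e_k=E[\xi_k|\mathcal F_{k-1}]-\mu$. Suppose that almost surely, for all $k$,*
$$|\xi_k|^2\le h,\qquad nE[\xi_k\xi_k^T|\mathcal F_{k-1}]\le(1-5\delta)I.$$
*Then the output of (3.6) satisfies*
$$d_{TV}\big(Z,N(n\mu,I)\big)\le9n\exp\Big\{-\frac{\delta^3}{16h}\Big\}+\frac1{\sqrt\delta}\sum_{k\ge1}\mathrm{Prob}\{N\ge k\}\,E|e_k|.$$

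**Proof.** Put $t_0=\delta/(2h)$ and $\Delta=e^{-\theta_0t_0}=\exp\{-\delta^3/(16h)\}$. We may assume $t_0\ge1$, since otherwise the bound exceeds one. Enlarge $\mathcal F_k$ by $T_1,\dots,T_k$. This does not affect the hypotheses. Let $\zeta$ be the first $k$ for which $T_k>t_0$ or $\|D_k\|>1-\delta$. It is independent of $N$.

We first show that
$$\mathrm{Prob}\{\zeta\le N\}\le3n\Delta. \tag{4.1}$$
By Lemma 1, $\mathrm{Prob}\{T>t_0\}\le2\Delta$. So the probability that $T_k>t_0$ for some $k\le N$ is at most $2n\Delta$.

Put $\theta=\theta_0/h$, $\theta'=(1+3\delta)\theta$ and $\nu=1-5\delta$. Lemma 1 and convexity give $Ee^{\theta uT}\le1+\theta'u$ for $0\le u\le h$. Since $\xi_{k+1}\xi_{k+1}^T$ has rank at most one, it follows that
$$E[\exp(\theta T_{k+1}\xi_{k+1}\xi_{k+1}^T)|\mathcal F_k]\le I+\theta'\Gamma_k,\qquad\Gamma_k:=E[\xi_{k+1}\xi_{k+1}^T|\mathcal F_k].$$
Here $\Gamma_k\le(\nu/n)I$ and $\operatorname{tr}\Gamma_k\le h\le\nu$.

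Let $m_k=E\operatorname{tr}(e^{\theta D_k}-I)$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ yields
$$m_{k+1}\le m_k+\theta'E\operatorname{tr}\big((e^{\theta D_k}-I)\Gamma_k\big)+\theta'E\operatorname{tr}\Gamma_k\le m_k+\frac{\theta'\nu}n(m_k+n).$$
Hence
$$Ee^{\theta\|D_k\|}\le m_k+n\le n(1+\theta'\nu/n)^k.$$
Averaging over $N$ gives $Ee^{\theta\|D_N\|}\le ne^{\theta'\nu}\le ne^{\theta(1-2\delta)}$. Thus
$$\mathrm{Prob}\{\|D_N\|>1-\delta\}\le ne^{-\theta\delta}\le n\Delta.$$
As $D_k$ increases with $k$, (4.1) follows.

Now fix a Borel set $A$. For symmetric $D<I$ define
$$\Psi(z,D)=\mathrm{Prob}\{z+(I-D)^{1/2}G\in A\}.$$
This function is smooth. Differentiating the Gaussian density shows that $|\nabla_z\Psi|\le\delta^{-1/2}$ when $D\le(1-\delta)I$.

For $0\le t\le n$ put $\pi_k(t)=e^{-t}t^k/k!$ and
$$g_k(t)=E[\Psi(Z_k+(n-t)\mu,D_k);\,k<\zeta],\qquad g(t)=\sum_{k\ge0}\pi_k(t)g_k(t).$$
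Then $g(0)$ is the measure of $A$ under $N(n\mu,I)$, and
$$|g(n)-\mathrm{Prob}\{Z\in A\}|\le\mathrm{Prob}\{\zeta\le N\}. \tag{4.2}$$
The $g_k$ and their derivatives are uniformly bounded, so
$$g'(t)=\sum_{k\ge0}\pi_k(t)\big(g_{k+1}(t)-g_k(t)+g_k'(t)\big). \tag{4.3}$$

Condition on $\mathcal F_k$ and $\xi=\xi_{k+1}$. On the event $k<\zeta$ consider
$$\Phi(z,s)=\Psi\big(Z_k+(n-t)\mu+z\xi,\;D_k+s\xi\xi^T\big),\qquad z\in\mathbb R,\quad0\le s\le t_0.$$
It is well defined because $D_k+s\xi\xi^T\le(1-\delta/2)I$. It satisfies $\partial_s\Phi+\frac12\partial_z^2\Phi=0$, because the Gaussian density does. By the definition of $\zeta$,
$$\big|g_{k+1}(t)-E[\Phi(w_{k+1},T_{k+1});\,T_{k+1}\le t_0,\ k<\zeta]\big|\le\mathrm{Prob}\{\zeta=k+1\}.$$
By Lemma 2, the expectation in this formula is within $3\Delta$ of
$$g_k(t)+E[\langle\xi_{k+1},\nabla_z\Psi\rangle;\,k<\zeta]=g_k(t)-g_k'(t)+E[\langle e_{k+1},\nabla_z\Psi\rangle;\,k<\zeta].$$
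Here the gradient is taken at the $\mathcal F_k$-measurable point $(Z_k+(n-t)\mu,D_k)$. Therefore
$$|g_{k+1}-g_k+g_k'|\le\mathrm{Prob}\{\zeta=k+1\}+3\Delta+\delta^{-1/2}E|e_{k+1}|.$$

Integrate (4.3), using $\int_0^n\pi_k(t)\,dt=\mathrm{Prob}\{N\ge k+1\}$. We obtain
$$|g(n)-g(0)|\le\mathrm{Prob}\{\zeta\le N\}+3n\Delta+\delta^{-1/2}\sum_{k\ge1}\mathrm{Prob}\{N\ge k\}E|e_k|.$$
Together with (4.1) and (4.2), this proves the theorem. $\square$

**Remark.** Several ingredients are borrowed. Brownian embeddings in limit theorems go back to Skorokhod; see [8] for high dimensions. Smoothing by the unused variance appears in Bolthausen's martingale version of the Lindeberg method [4]. The trace estimate adapts the argument of [1]. A product with a Poisson number of factors is a known unbiased estimator of an exponential [3]. The new ingredient is (3.4), which realizes the operator $1+\partial_x$ by a probability distribution at a mean cost of only $1+\delta$ in variance.

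## 5. Means of random vectors

In this section and the next we take $0<\varepsilon\le1$ and
$$\delta=\frac\varepsilon{30},\qquad k_0=\lceil\delta m\rceil,\qquad n=(1-5\delta)m,\qquad\alpha=\frac m{n\sqrt{1+\varepsilon}}. \tag{5.1}$$
We have $(1-\delta)(1-5\delta)^2(1+30\delta)\ge(1-11\delta)(1+30\delta)\ge1+\delta$. Hence
$$\alpha\le1,\qquad\frac{n\alpha^2}m\cdot\frac{1+\delta}{1-\delta}\le1-5\delta. \tag{5.2}$$
If $\delta m\ge1$, then $m-2k_0\ge n+\delta m$, and the Chernoff bound for the Poisson law gives
$$\mathrm{Prob}\{N>m-2k_0\}\le e^{-\delta^2m/2}. \tag{5.3}$$
Whenever an algorithm below runs out of data or meets a singular matrix, it returns an arbitrary fixed value.

**Theorem 2.** *Let $\Sigma$ be positive definite and $R\ge1$. Let $X_1,\dots,X_m$ be random vectors in $\mathbb R^d$. Suppose that, conditionally on its predecessors, each $X_i$ has the same nonrandom mean $\mu$ and covariance at most $\Sigma$, and that $|\Sigma^{-1/2}(X_i-\mu)|\le R$. There is an algorithm, using only the data, $\Sigma$ and $\varepsilon$, whose output $\tilde\mu$ satisfies*
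$$d_{TV}\Big(\tilde\mu,\;N\Big(\mu,\frac{1+\varepsilon}m\Sigma\Big)\Big)\le Cm\exp\Big\{-\frac{c\,\varepsilon^3m}{R^2}\Big\}. \tag{5.4}$$

**Proof.** We may assume $\Sigma=I$. We may also assume $\delta m\ge1$, since otherwise the bound is trivial.

Let $\hat\mu$ be the average of the first $k_0$ vectors. Pinelis' inequality [15] says that a sum of $k$ martingale differences in a Hilbert space, each of norm at most $R$, has norm at least $t$ with probability at most $2\exp\{-t^2/(2kR^2)\}$. So $|\hat\mu-\mu|^2\le\delta$ except with probability $2\exp\{-\delta^2m/(2R^2)\}$. Condition on the first $k_0$ vectors and assume this inequality.

Apply (3.6) to $\xi_k=\alpha m^{-1/2}(X_{k_0+k}-\hat\mu)$, and return
$$\tilde\mu=\hat\mu+\sqrt{(1+\varepsilon)/m}\;Z.$$
For the analysis put $X_i=\mu$ for $i>m$. By (5.3), this changes the output with probability at most $e^{-\delta^2m/2}$.

The conditional second moment of $X_{k_0+k}-\hat\mu$ is at most $(1+\delta)I$. By (5.2), Theorem 1 applies with $h=4R^2/m$ and $e_k=0$. The Gaussian law it gives for $Z$ has mean $\sqrt{m/(1+\varepsilon)}\,(\mu-\hat\mu)$. The corresponding law of $\tilde\mu$ is the one in (5.4), whatever the value of $\hat\mu$. Adding the errors proves the theorem. $\square$

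The dimension does not appear in (5.4). When $R^2$ is of order $d$ and $\varepsilon$ is fixed, the error is polynomially small for $d$ up to a small multiple of $m/\log m$. The covariance need not be known.

**Corollary 1.** *Let the $X_i$ be i.i.d., with mean $\mu$ and invertible covariance $\Sigma$, and let $|\Sigma^{-1/2}(X_i-\mu)|\le R$. From the data and $\varepsilon$ alone one can compute a vector $\tilde\mu$ and a positive definite matrix $A$ such that*
$$d_{TV}\big(A^{-1/2}(\tilde\mu-\mu),N(0,I)\big)+\mathrm{Prob}\Big\{A\not\le\frac{1+\varepsilon}m\Sigma\Big\}\le Cm\exp\Big\{-\frac{c\,\varepsilon^3m}{R^2}\Big\}.$$

Here and in the next section we use the matrix Chernoff inequalities [20, Theorem 2.2], [21, Theorem 5.1.1]. Let $B$ be a sum of positive semidefinite $d\times d$ matrices of norm at most $L$, which are either independent or sampled uniformly without replacement from a finite family. If $EB=uI$ and $0<t<1$, then
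$$\mathrm{Prob}\{B\not\ge(1-t)uI\}\le de^{-t^2u/(2L)},\qquad\mathrm{Prob}\{B\not\le(1+t)uI\}\le de^{-t^2u/(3L)}. \tag{5.5}$$

**Proof of Corollary 1.** Put $t=\varepsilon/10$ and $k=\lceil tm/2\rceil$. Note that $d\le R^2$. We may assume $tm\ge2$ and $R^2\le m$. Let
$$\hat\Sigma=\frac1{2k}\sum_{i\le k}(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^T.$$
By (5.5), $(1-t)\Sigma\le\hat\Sigma\le(1+t)\Sigma$ except with probability $2m\exp\{-t^2k/(6R^2)\}$.

On this event, Theorem 2 applies to the remaining $m-2k\ge(1-2t)m$ vectors, with $t$ and $\hat\Sigma/(1-t)$ in place of $\varepsilon$ and $\Sigma$. The resulting covariance is
$$A=\frac{(1+t)\hat\Sigma}{(1-t)(m-2k)}\le\frac{(1+t)^2}{(1-t)(1-2t)}\frac\Sigma m\le\frac{1+\varepsilon}m\Sigma.\qquad\square$$

## 6. Function reconstruction

At fixed points the observations have different means, so Theorem 2 does not apply. We read the samples in random order. At each step we use the dual frame of the points that have not yet been read. When $f\in V$, this makes the conditional mean exactly constant.

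**Theorem 3.** *Let $V\subset\mathbb R^m$ be a subspace with leverage $h$, and let $0<\varepsilon\le1$. There is an algorithm, using only $y$, $V$, $\sigma$ and $\varepsilon$, with the following property. For every $f\in\mathbb R^m$ and all noise satisfying the Assumption, its output $y'$ obeys*
$$d_{TV}\big(y',N(f,(1+\varepsilon)\sigma^2I)\big)\le Cm^2\exp\Big\{-\frac{c\,\varepsilon^3\sigma^2}{M^2h}\Big\}+\frac{C\operatorname{dist}(f,V)}{\sigma\sqrt\varepsilon}. \tag{6.1}$$

**Proof.** Scale so that $\sigma=1$. If $V=\{0\}$, the first term is read as zero and we return pure noise. Otherwise let $d=\dim V$. Let $Q$ be an $m\times d$ matrix whose columns form an orthonormal basis of $V$. Its rows $u_j^T$ satisfy
$$\sum_ju_ju_j^T=I,\qquad|u_j|^2\le h.$$
Write $f=Q\beta+v$ with $v\perp V$. Then $|v|=\operatorname{dist}(f,V)$ and $\sum_jv_ju_j=0$.

We use the parameters (5.1). We may assume $h\le\delta^2$ and $|v|\le\sqrt\delta/4$, since otherwise (6.1) is trivial. As $mh\ge1$, we have $\delta m\ge1$.

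*The algorithm.* Order the indices uniformly at random. Let $J_0$ consist of the first $k_0$, and put
$$B_0=\sum_{j\in J_0}u_ju_j^T,\qquad\hat\beta=B_0^{-1}\sum_{j\in J_0}y_ju_j.$$
For $1\le k\le m-2k_0$, let $j(k)$ be the index in position $k_0+k$. Let $J_k$ be the set of indices in that position or later. Define
$$B_k=\frac m{|J_k|}\sum_{j\in J_k}u_ju_j^T,\qquad\xi_k=\alpha\big(y_{j(k)}-\langle u_{j(k)},\hat\beta\rangle\big)B_k^{-1}u_{j(k)}.$$
Compute $Z$ by (3.6), draw an independent $G'\sim N(0,I_m)$, and return
$$y'=Q\big(\hat\beta+\sqrt{1+\varepsilon}\,Z\big)+\sqrt{1+\varepsilon}\,(I-P)G'. \tag{6.2}$$

*The exceptional events.* Each $J_k$ is a uniformly random set of at least $\delta m$ indices, and there are at most $m$ such sets. By (5.5), except with probability $m^2e^{-\delta^3/(2h)}$,
$$B_0\ge(\delta/2)I\qquad\text{and}\qquad B_k\ge(1-\delta)I\quad\text{for }1\le k\le m-2k_0. \tag{6.3}$$

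Fix $J_0$ with $B_0\ge(\delta/2)I$. For every $j$,
$$\langle u_j,\hat\beta-\beta\rangle=\sum_{i\in J_0}(u_j^TB_0^{-1}u_i)(v_i+\eta_i).$$
The squares of the coefficients sum to $u_j^TB_0^{-1}u_j\le2h/\delta\le1$. The contribution of $v$ is thus at most $\sqrt\delta/4$ in absolute value. By Hoeffding's inequality, that of the noise exceeds $\sqrt\delta/2$ with probability at most $2\exp\{-\delta^2/(16M^2h)\}$. So, except with $m$ times this probability,
$$|\langle u_j,\hat\beta-\beta\rangle|\le\tfrac34\sqrt\delta,\qquad|f_j-\langle u_j,\hat\beta\rangle|\le\sqrt\delta\qquad\text{for all }j. \tag{6.4}$$

*Application of Theorem 1.* Condition on $J_0$ and its observations, and assume that $B_0\ge(\delta/2)I$ and (6.4) hold. Let $\mathcal F_k$ be generated by the indices and observations read up to step $k$. Put $\mu=\alpha(\beta-\hat\beta)/m$.

Given $\mathcal F_{k-1}$, the matrix $B_k$ is known, $j(k)$ is uniform in $J_k$, and the unread errors have their original laws. When $B_k\ge(1-\delta)I$, we therefore have
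$$E[\xi_k|\mathcal F_{k-1}]=\mu+e_k,\qquad e_k=\alpha B_k^{-1}\frac1{|J_k|}\sum_{j\in J_k}v_ju_j.$$
By (6.4) and (5.2), in the same case,
$$nE[\xi_k\xi_k^T|\mathcal F_{k-1}]\le\frac{n\alpha^2(1+\delta)}mB_k^{-1}\le(1-5\delta)I,\qquad|\xi_k|^2\le\frac{(M+\sqrt\delta)^2h}{(1-\delta)^2}\le2M^2h.$$

For the analysis, replace $\xi_k$ by $\mu$ when $B_k\not\ge(1-\delta)I$ or $k>m-2k_0$. For those $k$ we have $e_k=0$. The last two bounds remain true, because (6.4) gives $|\beta-\hat\beta|^2\le\delta m$ and hence $|\mu|^2\le\delta/m$. The replacement changes the output only if (6.3) fails or $N>m-2k_0$.

Theorem 1 now applies, with $2M^2h$ in place of $h$. We have $n\mu=(\beta-\hat\beta)/\sqrt{1+\varepsilon}$. If $Z$ had the law $N(n\mu,I)$, then (6.2) would have the law $N(Q\beta,(1+\varepsilon)I)$, whatever the value of $\hat\beta$. This law is within $|v|$ of $N(f,(1+\varepsilon)I)$ in total variation.

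It remains to average the terms $e_k$ over the conditioning. The vectors $v_ju_j$ sum to zero, so the variance formula for sampling without replacement gives
$$E\Big|\frac1{|J_k|}\sum_{j\in J_k}v_ju_j\Big|^2\le\frac{h|v|^2}{|J_k|\,m}\le\frac{h|v|^2}{\delta m^2}.$$
Their total contribution is therefore at most $2\sqrt h\,|v|/\delta\le2|v|$.

Adding all the errors, including (5.3), we obtain the bound
$$13m^2\exp\{-\delta^3/(32M^2h)\}+3|v|.$$
This proves (6.1). $\square$

For rich data, (2.2) gives the whole distribution of the reconstruction error.

**Corollary 2.** *Suppose that $\bar x$ provides rich data for $\mathcal H$, that $f^*\in\mathcal H$, and that the Assumption holds. Let $y'$ be given by Theorem 3 with $V=S_{\bar x}\mathcal H$, and let $\tilde f=(S_{\bar x}^TS_{\bar x})^{-1}S_{\bar x}^Ty'$. Then*
$$d_{TV}\Big(\tilde f-f^*,\;N\big(0,(1+\varepsilon)\sigma^2(S_{\bar x}^TS_{\bar x})^{-1}\big)\Big)\le Cm^2\exp\Big\{-\frac{c\,\varepsilon^3\sigma^2\lambda_{\bar x}^2}{M^2\kappa^2}\Big\}.$$

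This Gaussian law is known to the user. It yields confidence sets of any shape whose coverage is exact up to the stated error.

**Corollary 3.** *Drop the condition $|\eta_j|\le M$ from the Assumption. For any $M\ge\sigma$ put $p_M=\sum_j\mathrm{Prob}\{|\eta_j|>M\}$. Then (6.1) holds for the same algorithm, with the additional term $C\sqrt{p_M/\varepsilon}$.*

**Proof.** Let $s_j=E[\eta_j;\,|\eta_j|\le M]$ and $\eta_j'=\eta_j\mathbf 1_{\{|\eta_j|\le M\}}-s_j$. Since $E\eta_j=0$, the Cauchy–Schwarz inequality gives $|s|^2\le\sigma^2p_M$. The $\eta'_j$ satisfy (2.1) with $2M$ in place of $M$, and $y=(f+s)+\eta'$ except with probability $p_M$. Apply Theorem 3 to $f+s$, and then shift the Gaussian mean back by $s$. $\square$

**Example.** Let $\bar x$ be a regular grid on the $D$-dimensional torus. Let $f^*$ lie in a ball of the Hölder space of order $s>D/2$, and fix $\varepsilon$, $\sigma$ and $M$. Take for $V$ the trigonometric polynomials of coordinate degree at most $\ell$, where $(2\ell+1)^D$ is a small multiple of $m/\log m$. Jackson's theorem gives $\operatorname{dist}(f,V)=O(\sqrt m\,\ell^{-s})$. The bound (6.1) is then $O(m^{-1}+\sqrt m\,(\log m/m)^{s/D})$, which tends to zero.

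## 7. Learning theory

Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Put $\kappa^2=\sup_xK(x,x)$. Let $\rho$ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and
$$L_Kg=\int K(\cdot,x)g(x)\,d\rho_X(x).$$
We observe an independent sample $\mathbf z=(x_i,y_i)_{i=1}^m$ from $\rho$, with $m\ge2$. We assume that almost surely
$$\operatorname{Var}(y|x)\le\sigma^2,\qquad|y-f_\rho(x)|\le M, \tag{7.1}$$
where $0<\sigma\le M$.

Let $\rho_\varepsilon$ be the measure with the same marginal under which $y$, given $x$, has the law $N(f_\rho(x),(1+\varepsilon)\sigma^2)$.

For $\lambda>0$, let $V_\lambda\subset\mathbb R^m$ be spanned by the eigenvectors of $\frac1m(K(x_i,x_j))_{i,j}$ with eigenvalues at least $\lambda$. Apply the algorithm of Theorem 3 to the labels with this subspace, and put $\mathbf z'=(x_i,y_i')_{i=1}^m$. This requires no knowledge of $\rho_X$.

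**Theorem 4.** *Assume (7.1), and let $f_\rho=L_K^rg$ with $g\in L^2_{\rho_X}$ and $1/2<r\le1$. For $0<\varepsilon\le1$,*
$$d_{TV}(\mathbf z',\rho_\varepsilon^m)\le Cm^2\exp\Big\{-\frac{c\,\varepsilon^3\sigma^2m\lambda}{M^2\kappa^2}\Big\}+\frac{C\sqrt m\,\lambda^r\|g\|_\rho}{\sigma\sqrt\varepsilon}. \tag{7.2}$$
*In particular, take $\lambda=C_1\kappa^2M^2\log m/(\varepsilon^3\sigma^2m)$ with a sufficiently large absolute constant $C_1$. Then*
$$d_{TV}(\mathbf z',\rho_\varepsilon^m)\le\frac Cm+\frac{C\|g\|_\rho}{\sigma\varepsilon^{3r+1/2}}\Big(\frac{\kappa M}\sigma\Big)^{2r}\frac{(\log m)^r}{m^{r-1/2}}. \tag{7.3}$$

**Proof.** Given the inputs, the labels satisfy the Assumption with $f=S_{\bar x}f_\rho$. The distance in (7.2) is at most the average of the conditional distances. So we only need to estimate the leverage of $V_\lambda$ and the distance from $f$ to $V_\lambda$.

The projection onto $V_\lambda$ satisfies $P\le(K(x_i,x_j))_{i,j}/(m\lambda)$. Hence
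$$h(V_\lambda)\le h_0:=\frac{\kappa^2}{m\lambda}.$$
We may assume $h_0\le1/8$.

Regard $L_K$ and $\hat L=\frac1mS_{\bar x}^TS_{\bar x}$ as operators on $\mathcal H_K$. We claim that, except with probability $8m\,e^{-1/(10h_0)}$,
$$L_K\le2(\hat L+\lambda I). \tag{7.4}$$
This is clear if $\|L_K\|\le\lambda$. Otherwise we use the following Bernstein inequality [21, Theorem 7.7.1]. Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le L$ and $\sum EY_i^2\le U$. Then for $t\ge\|U\|^{1/2}+L/3$,
$$\mathrm{Prob}\Big\{\sum Y_i\not\le tI\Big\}\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big\{-\frac{t^2/2}{\|U\|+Lt/3}\Big\}.$$
Put
$$\phi_i=(L_K+\lambda I)^{-1/2}K(\cdot,x_i),\qquad\Gamma=L_K(L_K+\lambda I)^{-1},\qquad Y_i=\frac{\Gamma-\phi_i\otimes\phi_i}m.$$
The inequality applies to these operators by compressing to the leading eigenspaces of $L_K$ and passing to the limit. We can take $L=h_0$ and $U=h_0\Gamma$. Moreover $1/2\le\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le m$. With $t=1/2$ we get $L_K-\hat L\le\frac12(L_K+\lambda I)$ outside an event of the stated probability. This implies (7.4).

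Let $\Pi$ be the spectral projection of $\hat L$ for $[0,\lambda)$, and put $B=\hat L^{1/2}\Pi$. Since $(I-P)S_{\bar x}=S_{\bar x}\Pi$,
$$\operatorname{dist}(f,V_\lambda)^2=m\|Bf_\rho\|_K^2.$$
Now $f_\rho=L_K^{r-1/2}g_1$, where $g_1=L_K^{1/2}g$ satisfies $\|g_1\|_K\le\|g\|_\rho$. The function $t\mapsto t^{2r-1}$ is operator monotone, so (7.4) gives
$$\|BL_K^{r-1/2}\|^2=\|BL_K^{2r-1}B\|\le\|B(2\hat L+2\lambda I)^{2r-1}B\|\le4\lambda^{2r}.$$
Thus $\operatorname{dist}(f,V_\lambda)\le2\sqrt m\,\lambda^r\|g\|_\rho$. Theorem 3 yields (7.2), the probability that (7.4) fails being absorbed in the first term. Substituting the value of $\lambda$ gives (7.3). $\square$

Theorem 4 identifies the worst noise for all bounded loss functions at once. Fix $K$, $\sigma$, $R$ and $1/2<r\le1$. Let $\mathcal P$ be any set of pairs $(\rho_X,f_\rho)$ with $f_\rho=L_K^rg$ and $\|g\|_\rho\le R$. Consider any decision problem on $\mathcal P$ with loss in $[0,1]$. Both $\mathcal P$ and the problem may depend on $m$, and randomized procedures are allowed.

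Let $\mathcal R_m^G(\sigma)$ be the minimax risk under $N(0,\sigma^2)$ noise. Let $\mathcal R_m(\sigma)$ be the minimax risk when the supremum also runs over all noise satisfying (7.1) with $M=2\sigma\sqrt{\log m}$.

**Corollary 4.** *With $\varepsilon_m=1/\log m$,*
$$\mathcal R_m^G(\sigma)-\frac2m\le\mathcal R_m(\sigma)\le\mathcal R_m^G\big(\sigma\sqrt{1+\varepsilon_m}\big)+o(1),$$
*where the term $o(1)$ depends only on $m$, $\kappa$, $\sigma$, $R$ and $r$.*

**Proof.** For the upper bound, apply a procedure for Gaussian noise to $\mathbf z'$ and use (7.3). For the lower bound, replace each Gaussian error by zero when its absolute value exceeds $M$. The resulting noise satisfies (7.1), and the sample changes with probability at most $2/m$. $\square$

We now relate these results to earlier work. The estimates of [19] bound the norm of the error of regularized least squares. Theorems 3 and 4 concern the law of the entire sample, so they apply to every algorithm and every way of measuring its error.

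In statistical language, these theorems bound a deficiency in the sense of Le Cam [12]. Asymptotic equivalence with white noise was proved for Gaussian regression by Brown and Low [5], and in several variables by Reiß [17]. It was proved for density estimation by Nussbaum [14], with sharp rates in [16]. Grama and Nussbaum [9] treated regression on an interval with a known, regular, non-Gaussian noise family. Cai and Zhou [7] used medians over bins for identically distributed errors with an unknown regular density.

Equivalence theorems compare two experiments in both directions and lose nothing in the variance. Our comparison goes in one direction, as it must when the noise is allowed to vanish, and it loses the factor $1+\varepsilon$. In return, one map serves all laws satisfying (2.1), including discrete laws and laws that differ at every point. The design may be any one of small leverage, and the error in (2.3) is exponentially small.

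Lou, Bresler and Pananjady [13] obtained highly accurate reductions from particular known scalar location families by means of signed kernels. Simulation of a law determined by an unknown mean is also the subject of Bernoulli factories [11].

Theorem 2 may be compared with central limit theorems for the ordinary average. Bentkus [2] gives an error of order $d^{7/4}/\sqrt m$ over convex sets when $R^2$ is of order $d$. Bounds in transport distance and entropy are given in [8]. In total variation the ordinary average can remain at distance one from every Gaussian law. Theorem 2 avoids this obstruction by changing the estimator.

## 8. Lower bounds

The results of this section apply to all randomized maps that do not depend on the unknown function or noise.

Let $\gamma_t$ denote the law $N(t,1)$. For $u>0$, $0<t\le1$ and $A=[u/t+2,\infty)$,
$$\gamma_t(A)-(1+u)\gamma_0(A)\ge t\gamma_0(A). \tag{8.1}$$
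Indeed, the likelihood ratio $e^{tz-t^2/2}$ is at least $1+u+t$ on $A$.

First, the exponent $\sigma^2/(M^2h)$ and the requirement $h=O(1/\log m)$ cannot be improved, even if the variance may be increased by any fixed factor. The comparison of Bayes risks used here follows the method of Brown and Zhang [6].

**Proposition 1.** *Let $\sigma=1$, $M\ge2$, $\omega\ge1$, and $m=dk$ with $k\ge M^2$. Let $V$ consist of the vectors constant on each of $d$ blocks of length $k$, so that $h(V)=1/k$. For every randomized map $y\mapsto y'$ there are $f\in V$ and noise satisfying the Assumption such that*
$$d_{TV}\big(y',N(f,\omega^2I)\big)\ge\max\big\{p,\;1-2e^{-dp^2/2}\big\},\qquad p=\exp\{-C\omega^2k/M^2\}.$$
*In particular, for fixed $M$ and $\omega$, the error tends to one if $d\to\infty$ and $k\le cM^2\omega^{-2}\log d$.*

**Proof.** Put $B=M/2$. For $0\le s\le1/B$, consider the law on $\{-B,1/B\}$ with mean $s$. Its variance is $(1/B-s)(B+s)\le1$, and it deviates from its mean by at most $M$. Its likelihood ratio with respect to the law with mean zero is at most $1+s/B$. Take $s=B/k$. The likelihood ratio for a whole block is then at most $3$.

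Independently for each block, choose the mean $s$ with probability $1/4$ and the mean $0$ otherwise. Consider the problem of guessing these $d$ choices. Given $y$ they are independent, and in each block the mean $0$ has posterior probability at least $1/2$. So the number of mistakes of any randomized rule is stochastically at least that of the rule which always guesses $0$. The latter is binomial with parameters $(d,1/4)$.

Under the Gaussian law, a block sum divided by $\omega\sqrt k$ has law $\gamma_0$ or $\gamma_t$, where $t=B/(\omega\sqrt k)\le1$. Guess $s$ when it falls in the set $A$ of (8.1) with $u=2$. The number of mistakes is binomial with parameters $(d,1/4-p_1)$, where
$$p_1=\tfrac14\big(\gamma_t(A)-3\gamma_0(A)\big)\ge\tfrac t4\gamma_0\big([4/t,\infty)\big)\ge p.$$

Apply this rule to $y'$. It follows that the largest total variation error is at least the largest difference between the two binomial distribution functions. Since the likelihood ratio is monotone, this difference equals the total variation distance between the corresponding products of Bernoulli laws. That distance is at least $p_1$. By Hoeffding's inequality it is also at least $1-2e^{-dp_1^2/2}$. $\square$

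Next, the cube of $\varepsilon$ is also needed. Let $V$ be the constant vectors and fix $M/\sigma$. Theorem 3 achieves the error $m^{-9}$ with $\varepsilon$ of order $(\log m/m)^{1/3}$. This is optimal up to the logarithmic factor.

**Proposition 2.** *Let $V$ be the constant vectors, $\sigma^2=3/16$, $M=1$ and $0<\varepsilon\le1$. Suppose that a randomized map satisfies*
$$d_{TV}\big(y',N(f,(1+\varepsilon)\sigma^2I)\big)\le m^{-9}$$
*for all $f\in V$ and all noise satisfying the Assumption. If $m$ is large enough, then $\varepsilon\ge cm^{-1/3}$.*

**Proof.** Let the $y_j$ be Bernoulli variables with mean $p$. They satisfy the Assumption for $0\le p\le1/4$. Put $S=\sum y_j$, and let $Y$ be $\sum y_j'$ clipped to $[-2m,2m]$.

For $0\le j\le4$, the function $F_j(p)=E_pY^j$ is a polynomial of degree at most $m$. Let $\bar F_j(p)$ be the $j$th moment of $N(mp,(1+\varepsilon)\sigma^2m)$. The hypothesis and the Gaussian tail bound give $|F_j-\bar F_j|\le Cm^{j-9}$ on $[0,1/4]$. By Markov's inequality for derivatives of polynomials,
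$$|F_j^{(i)}(1/4)-\bar F_j^{(i)}(1/4)|\le Cm^{2i+j-9},\qquad i\le4.$$

Put $\Lambda(u)=\log(3/4+e^u/4)$. Exponential tilting gives
$$E_{1/4}[Y^je^{uS}]=e^{m\Lambda(u)}F_j(\Lambda'(u)).$$
Differentiate $i$ times at $u=0$, where $i+j\le4$. Replacing $F_j$ by $\bar F_j$ changes the result by $O(1/m)$. Therefore the first four moments of $U=Y-S$ at $p=1/4$ agree, up to $O(1/m)$, with the derivatives at $s=0$ of
$$\exp\big\{m\Lambda(-s)+ms\Lambda'(-s)+(1+\varepsilon)\sigma^2ms^2/2\big\}.$$
Since $\Lambda''(0)=\sigma^2$ and $\Lambda'''(0)=3/32$, the exponent is $m(\varepsilon\sigma^2s^2/2+s^3/32+O(s^4))$. Hence
$$EU^2=\varepsilon\sigma^2m+O(1/m),\qquad EU^3=\frac{3m}{16}+O(1/m),\qquad EU^4=3\varepsilon^2\sigma^4m^2+O(m).$$
The inequality $(EU^3)^2\le EU^2\,EU^4$ now gives $m^2\le C(\varepsilon m+1)(\varepsilon^2m^2+m)$. For large $m$ this forces $\varepsilon^3m\ge c$. $\square$

Finally, the power of $m$ in (7.3) is the best possible in a bound that is uniform over kernels and distributions. At $r=1/2$ no such bound tends to zero.

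**Proposition 3.** *Let $1/2\le r\le1$, $\omega\ge1$ and $m\ge2$. Let $X=\{0,1\}$ and $K(x,x')=\mathbf 1_{\{x=x'\}}$. Consider any randomized map $\mathbf z\mapsto\mathbf z'$ which keeps the inputs. There is a measure $\rho$ satisfying (7.1) with $\sigma=1$ and $M=2$, and with $f_\rho=L_K^rg$ and $\|g\|_\rho\le1$, for which the following holds. The law of $\mathbf z'$ is at total variation distance at least $c_\omega m^{1/2-r}$ from that of the corresponding sample with $N(0,\omega^2)$ noise. Here $c_\omega>0$ depends only on $\omega$.*

**Proof.** Let $\rho_X(\{1\})=1/m$ and $s=m^{1/2-r}$. Use labels $\pm1$, with $f_\rho=0$ or $f_\rho=s\mathbf 1_{\{1\}}$. Since $L_K\mathbf 1_{\{1\}}=m^{-1}\mathbf 1_{\{1\}}$, both choices satisfy the hypotheses.

With probability at least $1/e$, exactly one input equals $1$. On this event the likelihood ratio of the second data law to the first is at most $1+s$. The same is then true of the output laws.

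Apply (8.1) with $u=s$ and $t=s/\omega$ to the new label at that input, divided by $\omega$. One of the two total variation errors must be at least
$$\frac{s}{3e\,\omega}\,\gamma_0\big([\omega+2,\infty)\big).\qquad\square$$
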